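# Curvature pairs under isometric vector transport and their conformal obstruction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Riemannian stochastic quasi-Newton algorithm with variance reduction (R-SQN-VR) forms one curvature pair per epoch, from two snapshots that may be far apart. In Euclidean space such pairs are exact on quadratic functions, however ill-conditioned. We ask whether a manifold carries any functions with this property, and show that the answer depends on its conformal curvature. Let $\kappa$ be the ratio of the largest to the second smallest Hessian eigenvalue at the minimizer, and suppose that the Weyl tensor is nonzero there. For every isometric vector transport, almost every Hessian eigenbasis and every uniformly smooth objective, most pairs taken at distance $r$ leave a preconditioned condition number $\Omega(\kappa r^4)$, whatever secant update is used. The exponent is sharp, and the result covers the Grassmann, Stiefel, fixed-rank and positive-definite manifolds. Pairs that are exact up to scale exist for all Hessians if and only if the manifold is locally conformally flat. We also give an isometric transport, adapted to the current Hessian estimate, that avoids the obstruction.

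## 1 Introduction

Let $\mathcal M$ be a Riemannian manifold of dimension $d$, and consider the problem
$$\min_{w\in\mathcal M}\ f(w)=\frac1N\sum_{n=1}^N f_n(w)$$
near a non-degenerate minimizer $w^*$. Variance-reduced gradient methods [3, 4] are slow on it when $B=\operatorname{Hess}f(w^*)$ is ill-conditioned. Kasai, Sato and Mishra [1] therefore combine them with the Riemannian BFGS method [5, 6].

Their algorithm, R-SQN-VR, has three distinctive features. Its curvature pairs join consecutive snapshots, so each pair spans a whole epoch. Its inverse Hessian approximation is frozen at the snapshot and carried to the inner iterates by an isometric vector transport $\mathcal T$. Finally, its local analysis states the *locking condition*
$$\mathcal T_\eta\xi=\frac{\|\xi\|}{\|{\rm D}R_w(\eta)[\xi]\|}\,{\rm D}R_w(\eta)[\xi]\tag{1}$$
for all tangent vectors $\eta$ and $\xi$, where $R$ is the retraction. Huang, Gallivan and Absil [6] impose (1) only for $\xi=\eta$.

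In Euclidean space, quadratic functions justify the first two features: a pair of any length is exact, and a frozen Hessian never becomes stale. More generally, functions whose Hessian is stable up to a constant factor admit preconditioned rates free of the condition number [7, 8]. This suggests a question. *Given a manifold, a transport and an ill-conditioned $B$, is there even one function with Hessian $B$ for which long pairs and a frozen operator work as they do for a quadratic?*

The analyses in [1, 5, 6] do not address this, because their constants and neighborhoods may depend on $B$. Curvature-dependent estimates for pullbacks [12] give upper bounds only. The closest lower bounds are the obstructions to acceleration [9, 10] and to good barriers [11]. They arise on large domains of negative curvature, with hyperbolic space as the main example. The obstruction found here is local, occurs for either sign of the curvature, and is absent from hyperbolic space. We know of no earlier bound of this kind, even for parallel translation.

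Our contributions are as follows.

(i) We assign an order $p$ to each isometric transport. The condition number left by a typical pair is $\Omega(\kappa r^{2p})$ for every objective, and some objective attains this bound. The best order is a conformal invariant of $\mathcal M$, equal to $2$ exactly when the Weyl tensor is nonzero.

(ii) On a fixed neighborhood, either pairs can be exact up to scale for all $B$, or the loss is linear in $\kappa$. The first case occurs exactly when (1) can hold in all directions.

(iii) A loss persists for snapshots inside the thin sublevel sets of $f$.

(iv) A Gram–Schmidt transport, ordered by the current Hessian estimate, removes the loss on every manifold. Even adapted isometric transports, however, cannot in general track the Riemannian Hessian itself.

The geometric tools are classical: commutators and horizontal lifts [15], the conformal flatness of flat metric connections with vectorial torsion [16, Section 3], and the Ricci identity, whose relevance to self-concordance is discussed in [18].

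Section 2 defines the objects of study, Section 3 states the results, and Section 4 applies them to matrix manifolds. The proofs are in the appendices.

## 2 Curvature pairs of R-SQN-VR and the order of a transport

Retractions and vector transports are understood as in [2], and need only be defined near $w^*$. For nearby points $x,z$ we write $\mathcal T_x^z=\mathcal T_{R_x^{-1}(z)}$. We identify $T_{w^*}\mathcal M$ isometrically with $\mathbb R^d$, whose norm is $|\cdot|$.

### 2.1 R-SQN-VR

**Frozen operator.** An epoch starts at a snapshot $w_0=x$ with a positive definite operator $\tilde{\mathcal H}$ on $T_x\mathcal M$. It iterates
$$w_{t+1}=R_{w_t}(-\alpha\mathcal H_{w_t}\xi_t),\qquad \mathcal H_w=\mathcal T_x^w\,\tilde{\mathcal H}\,(\mathcal T_x^w)^{-1}.\tag{2}$$
Here $\xi_t$ is an unbiased estimate of $\operatorname{grad}f(w_t)$, and $\xi_0=\operatorname{grad}f(x)$. When $\xi_t$ is replaced by its mean, the Jacobian of (2) at $w^*$ is $I-\alpha\mathcal H_{w^*}B$.

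**Curvature pair.** If the epoch ends at $z=R_x(\eta)$, it produces
$$s=\mathcal T_x^z\eta,\qquad y=\beta^{-1}\operatorname{grad}f(z)-\mathcal T_x^z\operatorname{grad}f(x),\qquad \beta=\frac{\|\eta\|}{\|{\rm D}R_x(\eta)[\eta]\|}.\tag{3}$$
Only full gradients enter, so the pair has no sampling error. It is stored when $\langle s,y\rangle/\|s\|^2$ exceeds a threshold (the cautious update). The next operator then satisfies the secant equation $\tilde{\mathcal H}^+y=s$, whatever the memory size.

**Definition 2.1.** The *residual condition number* $\chi_f(x,z)$ is the infimum of $\operatorname{cond}(\mathcal H^+_{w^*}B)$ over all positive definite $\tilde{\mathcal H}^+$ on $T_z\mathcal M$ with $\tilde{\mathcal H}^+y=s$. Here $\mathcal H^+_{w^*}$ is transported from $z$ as in (2), $\operatorname{cond}$ is the ratio of the extreme eigenvalues, and $\inf\emptyset=\infty$.

A lower bound on $\chi_f$ thus applies to every positive definite secant update. A Euclidean quadratic has $\chi_f\equiv1$.

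### 2.2 Orders

Call a chart *centered* if it sends $w^*$ to $0$ with differential $I$. In such a chart let $G(x)$ be the matrix of the metric, and let $E(x)$ be the matrix of $(\mathcal T_x^{w^*})^{-1}$. Isometry means $E^{\top}GE=I$.

**Definition 2.2.** The *order* $p$ of $(R,\mathcal T)$ is the supremum of the integers $j$ such that
$$E(x)=h(x)\big(I+O(|x|^j)\big)$$
in some centered chart, for some smooth $h>0$. The *conformal order* $p^*$ of $\mathcal M$ at $w^*$ is defined in the same way, with $G$ in place of $E$.

A transport of the form $\mathcal T_x^z=E(z)E(x)^{-1}$ is called a *transport by parallelization* [6].

**Proposition 2.3.** *Let $d\ge3$.*

*(a) We have $1\le p\le p^*$. If $p^*<\infty$, a transport by parallelization attains $p=p^*$.*

*(b) We have $p^*\ge2$, with equality if and only if the Weyl tensor is nonzero at $w^*$. If $d=3$ and the Cotton tensor is nonzero at $w^*$, then $p^*=3$.*

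*(c) Parallel translation along geodesics has $p\ge2$, with equality if the sectional curvatures at $w^*$ are not all equal.*

## 3 Conditioning analysis

**Assumption 1.** The dimension is $d\ge3$. The metric, $R$ and $\mathcal T$ are $C^\infty$. The transport is isometric, and $(R,\mathcal T)$ does not depend on $f$.

Let $e_1,\dots,e_d$ be an orthonormal eigenbasis of $B$, ordered so that $0<\lambda_1\le\dots\le\lambda_d$. Put
$$\kappa=\lambda_d/\lambda_2 .$$
This is the usual condition number when $\lambda_1=\lambda_2$.

Let $\mathcal F_n(B,\varrho)$ be the class of $C^n$ functions with $\operatorname{grad}f(w^*)=0$ and $\operatorname{Hess}f(w^*)=B$ whose derivatives of orders $3,\dots,n$ are bounded by $\varrho\lambda_d$. The derivatives are taken in normal coordinates on the ball of radius $1/\varrho$, and $\varrho$ is large enough for this ball to be defined.

Probabilities refer to independent points $x$ and $z$, uniform in normal coordinates on the balls of radii $r$ and $r'$, where $0\le r'\le r$. Thus $r'/r$ plays the role of the contraction achieved by the epoch.

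**Essential inequalities.** Put
$$g(x)=\mathcal T_x^{w^*}\operatorname{grad}f(x),\qquad \bar s=\mathcal T_z^{w^*}s,\qquad \bar y=\mathcal T_z^{w^*}y.$$
When $\langle s,y\rangle>0$, Lemma A.1 gives
$$\sigma\le\chi_f(x,z)\le4\sigma,\qquad \sigma=\frac{\langle\bar s,B\bar s\rangle\,\langle\bar y,B^{-1}\bar y\rangle}{\langle\bar s,\bar y\rangle^2}.\tag{4}$$
The components of $g$ are $g_j=E_jf$, where $E_j$ is the vector field $Ee_j$. They obey
$$E_1g_2-E_2g_1=[E_1,E_2]f.\tag{5}$$
By (4), a good pair needs small components along the soft directions $e_1,e_2$. By (5), these cannot stay small if $[E_1,E_2]$ has a component along the stiff direction $E_d$.

**Theorem 3.1 (Lower bound for every objective).** *Suppose Assumption 1 and $p<\infty$. For almost every orthonormal basis, and for all $\varrho$ and $\varepsilon>0$, there are $c,r_0>0$ with the following property. Let $B$ have this ordered eigenbasis, let $f\in\mathcal F_{p+3}(B,\varrho)$, and let $\kappa^{-1/(2p)}\le r\le r_0$. Then, with probability at least $1-\varepsilon$:*

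*(a) The pair (3) satisfies $\langle s,y\rangle\ge c\lambda_d\|s\|^2$ and*
$$\chi_f(x,z)\ge c\,\kappa r^{2p}.$$

*(b) Every positive definite $\tilde{\mathcal H}$ at the snapshot $x$ and every $\alpha>0$ satisfy*
$$\lambda_{\min}(\alpha\mathcal H_{w^*}B)\le\frac{\|\alpha\tilde{\mathcal H}\operatorname{grad}f(x)\|}{r}\cdot\frac1{c\,\kappa r^{2p}} .$$

The constants depend on neither the eigenvalues nor $f$. Part (a) shows that a cautious update with a small threshold accepts the damaging pairs. Part (b) applies to any frozen operator, however it was obtained. If its first step has length $O(r)$, then its linear rate at $w^*$ is no better than $1-O(1/(\kappa r^{2p}))$. For fixed $r$ and $\lambda_1=\lambda_2$, this is the order of plain gradient descent.

**Theorem 3.2 (Matching upper bound).** *Suppose Assumption 1 and $p<\infty$. There is $\varrho$, and for every $\varepsilon>0$ there are $C,r_0>0$, such that every $B\succ0$ admits $f\in\mathcal F_{p+3}(B,\varrho)$ with the following property. For $r\le r_0$, with probability at least $1-\varepsilon$:*

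*(a) We have $\chi_f(x,z)\le C(1+\kappa r^{2p})$, provided that $r'=0$ or that $\mathcal T$ is a transport by parallelization.*

*(b) Some $\tilde{\mathcal H}$ at $x$ and some $\alpha$ give a first step of length at most $Cr$, and place the spectrum of $\alpha\mathcal H_{w^*}B$ in $[\,1/(C(1+\kappa r^{2p})),\,1\,]$.*

With the best transport and the best objective, the residual condition number of a typical pair is therefore $\Theta(1+\kappa r^{2p^*})$. It remains bounded up to radius of order $\kappa^{-1/4}$ when the Weyl tensor is nonzero. On a three-manifold with nonzero Cotton tensor the radius is of order $\kappa^{-1/6}$.

Next we characterize the manifolds on which there is no loss. Define
$$\bar\chi(\kappa)=\sup_{B:\ \lambda_d/\lambda_2=\kappa}\ \ \inf_{f\in\mathcal F_3(B,\varrho)}\ \ \sup_{0<{\rm dist}(x,w^*)\le r}\ \chi_f(x,w^*).$$

**Theorem 3.3 (Dichotomy and the locking condition).** *For $d\ge3$ the following are equivalent, where $(R,\mathcal T)$ ranges over pairs satisfying Assumption 1.*

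*(i) For some $(R,\mathcal T)$, $r$ and $\varrho$, we have $\liminf_{\kappa\to\infty}\bar\chi(\kappa)/\kappa=0$.*

*(ii) A neighborhood of $w^*$ is conformally flat.*

*(iii) Some $(R,\mathcal T)$ satisfies (1) for all $w$ near $w^*$, all small $\eta$ and all $\xi\ne0$.*

*(iv) For some $(R,\mathcal T)$, $r$ and $\varrho$, every $B\succ0$ admits $f\in\mathcal F_3(B,\varrho)$ with $\chi_f(x,z)=1$ for all $x\ne z$ within distance $r$ of $w^*$.*

A typical point of a ball has a large function value, whereas a descent method may stay near the valley of $f$. The threshold $\kappa^{-1/4}$ appears there too.

**Theorem 3.4 (Snapshots in a sublevel set).** *Suppose Assumption 1, and let the Weyl tensor be nonzero at $w^*$. For almost every ordered eigenbasis and every $\varrho$, there are $c,r_0>0$ with the following property. If $f\in\mathcal F_3(B,\varrho)$ and $\kappa^{-1/4}\le r\le r_0$, then some $x$ within distance $r$ of $w^*$ satisfies*
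$$0<f(x)-f(w^*)\le\lambda_2r^2,\qquad \langle g(x),B^{-1}g(x)\rangle\ge c\,(\kappa r^4)^{1/3}\big(f(x)-f(w^*)\big).$$
*If $w^*$ is a global minimizer and the first step of (2) from this snapshot satisfies the Armijo condition with constant $c_A$, then*
$$\lambda_{\min}(\alpha\mathcal H_{w^*}B)\le (c\,c_A)^{-1}(\kappa r^4)^{-1/3}.$$

One way to escape these bounds is to give up isometry and work in a chart, as in [13]. We show that isometry can be kept if the transport is allowed to depend on a Hessian estimate $\tilde B\succ0$.

Fix a centered chart and the retraction $R_x(\eta)=x+\eta$. Orthonormalize the eigenvectors of $\tilde B$ in the metric $G(x)$ by the Gram–Schmidt process, *starting from the smallest eigenvalue*. Use the resulting frame $E(x)$ for a transport by parallelization.

**Theorem 3.5 (Adapted transport).** *There are $c,C>0$, depending only on the chart and the metric, with the following property. Suppose that $\nabla f(0)=0$ and that $\omega^{-1}\tilde B\preceq\nabla^2f\preceq\omega\tilde B$ on the coordinate ball of radius $r\le c\omega^{-2}$. Then the adapted transport gives $\chi_f(x,z)\le C\omega^6$ for all $x\ne0$ and $z$ in this ball with $|\tilde B^{1/2}z|\le\frac12|\tilde B^{1/2}x|$.*

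This theorem concerns the coordinate Hessian. The Riemannian Hessian behaves differently.

**Theorem 3.6 (No isometric transport tracks the Hessian).** *Let $d\ge3$, and suppose that the sectional curvatures at $w^*$ are not all equal. For almost every ordered eigenbasis and every $\varrho$, there are $c,r_0>0$ with the following property. Let $\lambda_3\ge\lambda_d/\varrho$, $f\in\mathcal F_5(B,\varrho)$ and $\kappa^{-1/2}\le r\le r_0$. If positive definite operators $\mathcal B_w$, all with the same spectrum, satisfy*
$$\omega^{-1}\mathcal B_w\preceq\operatorname{Hess}f(w)\preceq\omega\mathcal B_w\qquad\text{for }{\rm dist}(w,w^*)\le r,$$
*then $\omega^2\ge c\,\kappa r^2$.*

## 4 Matrix manifolds

If the Weyl tensor vanishes, then $\langle{\rm Rm}(X,Y)Z,U\rangle=0$ for all mutually orthogonal $X,Y,Z,U$, where ${\rm Rm}$ is the curvature tensor. We check that this fails on the four matrix manifolds discussed in [1]. Matrix units are written $\mathbf e_{ij}$.

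**Positive-definite matrices of size $n\ge3$.** For the affine-invariant metric, ${\rm Rm}(X,Y)Z=-\frac14[[X,Y],Z]$ at the identity. Take $X=\mathbf e_{11}-\mathbf e_{22}$, $Y=\mathbf e_{12}+\mathbf e_{21}$ and $Z=\mathbf e_{23}+\mathbf e_{32}$. The result is $-\frac12(\mathbf e_{13}+\mathbf e_{31})$, which is orthogonal to all three.

**Grassmann manifold ${\rm Gr}(q,n)$ with $2\le q\le n-2$.** Tangent vectors are $(n-q)\times q$ matrices, and
$${\rm Rm}(X,Y)Z=(XY^\top-YX^\top)Z+Z(Y^\top X-X^\top Y).$$
Hence ${\rm Rm}(\mathbf e_{11},\mathbf e_{21})\mathbf e_{22}=\mathbf e_{12}$.

**Stiefel manifold with $2\le q\le n-2$.** For the embedded metric, the second fundamental form at $W=[I_q;0]$ is $-W\operatorname{sym}(X^\top Y)$. Place $\mathbf e_{11},\mathbf e_{21},\mathbf e_{22},\mathbf e_{12}$ in the lower block. The Gauss equation gives $\langle{\rm Rm}(X,Y)Z,U\rangle=\frac12$.

**Matrices of size $m\times n$ and rank $2\le q<\min(m,n)$.** For the embedded metric, the second fundamental form at $\operatorname{diag}(\Sigma,0)$, with $\Sigma$ diagonal, has lower right block $X_{21}\Sigma^{-1}Y_{12}+Y_{21}\Sigma^{-1}X_{12}$. The vectors $\mathbf e_{q+1,1},\mathbf e_{q+1,2},\mathbf e_{2,q+1},\mathbf e_{1,q+1}$ give the value $1/(\Sigma_{11}\Sigma_{22})$.

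In each case an isometry takes any point to one of the points considered, so $p^*=2$ everywhere. On these manifolds parallel translation has the best possible order, and (1) cannot hold in all directions. The locking condition of [1] must be read there with $\xi=\eta$, as in [6].

Spheres and hyperbolic spaces satisfy Theorem 3.3(ii). So does the manifold of $2\times2$ positive-definite matrices, which is the product of a line and a hyperbolic plane. On this last manifold parallel translation is not optimal: it has order $2$, while a conformal transport admits pairs that are exact up to scale.

## 5 Conclusions

We have determined over what distance the curvature pairs and the frozen operator of R-SQN-VR can remove ill-conditioning. For an isometric transport chosen independently of the objective, this distance can be independent of the conditioning only on locally conformally flat manifolds. On the usual matrix manifolds it is at best of order $\kappa^{-1/4}$. Adapting the transport to the Hessian estimate removes the restriction.

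The lower bounds concern one update and the linear rate of one epoch. They do not bound the total number of epochs, and they are consistent with the asymptotic superlinear convergence proved in [5, 6].

## A Proofs of the sharp bounds

Throughout the appendices, $\Pi$ is the orthogonal projection onto $\operatorname{span}(e_1,e_2)$, and coordinates are taken in the basis $(e_j)$. Constants $c,C$ and implied constants may change from line to line. They never depend on $f$, the eigenvalues, $r$ or $r'$. We write $\|j^nu\|$ for the largest absolute value of a partial derivative of $u$ of order at most $n$ at $w^*$. Different fixed charts give equivalent norms.

### A.1 Proof of Proposition 2.3

(a) Smoothness and $E(0)=I$ give $p\ge1$, and $G=(EE^\top)^{-1}$ gives $p\le p^*$. In a chart attaining $p^*$, the frame $E=G^{-1/2}$ has order at least $p^*$.

(b) We use the standard transformation rules in [17, Chapter 7]. Normal coordinates give $p^*\ge2$. If $G=h(I+O(|x|^3))$, the curvature of $G/h$ vanishes at $0$, and so does the Weyl tensor of $G$.

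Conversely, a conformal factor $e^{2\phi}$ with $\phi$ quadratic removes the Schouten tensor at $w^*$. If the Weyl tensor also vanishes there, then so does the whole curvature of the new metric. Its normal coordinates give $p^*\ge3$.

For $d=3$ the Weyl tensor is zero, and the Cotton tensor is conformally invariant. It involves three derivatives of the metric, so it vanishes at $w^*$ if $p^*\ge4$.

(c) In normal coordinates, the Jacobi equation gives $E(x)v=v+\frac16{\rm Rm}(v,x)x+O(|x|^3)$. Thus $p\ge2$, and the Bianchi identity yields
$$[Eu,Ev]=-\tfrac12{\rm Rm}(u,v)x+O(|x|^2).$$
If $p\ge3$, this bracket lies in $\operatorname{span}(Eu,Ev)$ up to $O(|x|^2)$. Then ${\rm Rm}(u,v)v\in\operatorname{span}(u,v)$ for all $u,v$. Each operator ${\rm Rm}(\cdot,v)v$ is therefore scalar on $v^\perp$. Planes sharing a line have the same curvature, and hence all planes do. ∎

### A.2 Preliminary lemmas

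The first lemma is classical; see [14].

**Lemma A.1.** *Suppose $\langle\bar s,\bar y\rangle>0$, and put $\mu=\langle\bar s,B\bar s\rangle/\langle\bar s,\bar y\rangle$. Every $H\succ0$ with $H\bar y=\bar s$ has $\operatorname{cond}(HB)\ge\sigma$. For some such $H$, the spectrum of $HB$ lies in $[\mu/(2\sigma),2\mu]$.*

*Proof.* Replacing $\bar s,\bar y,H$ by $B^{1/2}\bar s$, $B^{-1/2}\bar y$, $B^{1/2}HB^{1/2}$ reduces to $B=I$. The Rayleigh quotients of $H^{-1}$ at $\bar s$ and of $H$ at $\bar y$ give $\lambda_{\max}(H)\ge\mu$ and $\lambda_{\min}(H)\le\mu/\sigma$.

For the second claim put $\rho=1/\langle\bar s,\bar y\rangle$ and
$$H=\frac\mu\sigma(I-\rho\bar s\bar y^\top)(I-\rho\bar y\bar s^\top)+\rho\bar s\bar s^\top .$$
On a plane containing $\bar s$ and $\bar y$, it has trace $2\mu$ and determinant $\mu^2/\sigma$. Its eigenvalues there are $\mu(1\pm\sqrt{1-1/\sigma})$. On the orthogonal complement it equals $\mu/\sigma$. ∎

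**Lemma A.2.** *Let $f\in\mathcal F_3(B,\varrho)$. For small $r$, with probability at least $1-\varepsilon$, both $\langle\bar s,B\bar s\rangle$ and $\langle\bar s,\bar y\rangle$ lie in $[c\lambda_dr^2,C\lambda_dr^2]$.*

*Proof.* In normal coordinates the transports are $I+O(r)$, and $\beta=1+O(r)$. Hence
$$\bar s=z-x+O(r^2),\qquad \bar y=B(z-x)+O(\lambda_dr^2).$$
Both quantities equal $\langle z-x,B(z-x)\rangle+O(\lambda_dr^3)$. Conditionally on $z$, we have $|z_d-x_d|\ge cr$ with probability at least $1-\varepsilon$. ∎

**Lemma A.3.** *Let $u(x,z)$ be a vector-valued $C^{n+1}$ function whose derivatives of order $n+1$ are bounded by $K$. Put $a_r=\max_{|\nu|\le n}r^{|\nu|}|\partial_x^\nu u(0,0)|$. Then $|u(x,0)|\le C(a_r+Kr^{n+1})$ for $|x|\le r$. With probability at least $1-\varepsilon$,*
$$|u(x,z)|\ge c\,a_r-CKr^{n+1}.$$

*Proof.* The first claim is Taylor's theorem.

Let $X,Z$ be independent and uniform on the unit ball. There is $c>0$ such that every polynomial $\pi$ of degree at most $n$, with largest coefficient of size $1$, satisfies $\mathbb P(|\pi(X,Z)|<c)\le\varepsilon$. Otherwise compactness would give a nonzero polynomial vanishing on a set of probability at least $\varepsilon$.

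Apply this to the Taylor polynomial of $u(rX,r'Z)$, which has a coefficient of size at least $a_r/n!$. The remainder is $O(Kr^{n+1})$. ∎

### A.3 Essential lemmas

Let $p<\infty$, and choose a chart attaining it. Write
$$\hat E:=E/h=I+A(x)+O(|x|^{p+1}),$$
where $A$ is a homogeneous matrix polynomial of degree $p$.

If $\zeta$ is a homogeneous polynomial map of degree $p+1$, the substitution $x\mapsto x+\zeta(x)$ replaces $A$ by $A-{\rm D}\zeta$. A scalar term in $A$ can be absorbed into $h$. The maximality of $p$ therefore implies
$$A\ne{\rm D}\zeta+\phi I\quad\text{for all homogeneous polynomials $\zeta,\phi$ of degrees $p+1,p$.}\tag{A.1}$$
Taking $\zeta=A(x)x/(p+1)$ and using Euler's identity, we may assume that $A(x)x=0$. We call the resulting chart *reduced*. In it,
$$[\hat Eu,\hat Ev]=n_x(u,v)+O(|x|^p),\qquad n_x(u,v):=\partial_uA(x)v-\partial_vA(x)u.\tag{A.2}$$

**Lemma A.4.** *For almost every orthonormal basis, the polynomial $x\mapsto\langle n_x(e_1,e_2),e_d\rangle$ does not vanish identically on $\operatorname{span}(e_1,e_2,e_d)$.*

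*Proof.* The coefficients of the restriction are polynomial functions on $O(d)$, and the property is invariant under sign changes of the $e_j$. It therefore suffices to find one such basis.

Suppose there is none. Since $n_x$ is bilinear and alternating,
$$\langle n_x(u,v),a\rangle=0\quad\text{whenever }a\perp u,v\text{ and }x\in\operatorname{span}(u,v,a).\tag{A.3}$$

*Step 1.* Differentiating $A(x)x=0$ gives $\partial_vA(x)x=-A(x)v$. Hence $n_x(x,v)=(p+1)A(x)v$. By (A.3) with $u=x$, we get $A(x)v\in\operatorname{span}(x,v)$ for every $v$.

For $x\ne0$, the map induced by $A(x)$ on $\mathbb R^d/\mathbb Rx$ thus preserves every line, so it is scalar. Consequently
$$A(x)=m(x)I+x\,b(x)^\top,\qquad \langle b(x),x\rangle=-m(x).\tag{A.4}$$
Here $m=\operatorname{tr}A/(d-1)$ is a polynomial. So are $x_1b$ and $x_2b$. The identity $x_2(x_1b)=x_1(x_2b)$ shows that the polynomial $x_1b$ is divisible by $x_1$. Thus $b$ is a homogeneous polynomial of degree $p-1$.

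*Step 2.* For $a\perp u,v$, equation (A.4) gives
$$\langle n_x(u,v),a\rangle=\langle x,a\rangle\big(\langle\partial_ub,v\rangle-\langle\partial_vb,u\rangle\big).$$
If $x\notin\operatorname{span}(u,v)$, let $a$ be the component of $x$ orthogonal to $u$ and $v$. Then (A.3) shows that the last factor vanishes. Such $x$ are dense because $d\ge3$, so ${\rm D}b$ is symmetric.

*Step 3.* Symmetry and Euler's identity give $-\nabla m=b+({\rm D}b)x=pb$. Therefore
$$A=\Big(1+\frac1p\Big)mI-\frac1p{\rm D}(mx),$$
which contradicts (A.1). ∎

**Lemma A.5.** *Fix a basis as in Lemma A.4. If $\kappa$ is sufficiently large and $f\in\mathcal F_{p+3}(B,\varrho)$, then $\|j^{p+1}(\Pi g)\|\ge c\lambda_d$.*

*Proof.* Work in the reduced chart. Since $w^*$ is critical, $\nabla f(x)=Bx+O(\lambda_d|x|^2)$. Also $g_j/h=\hat E_jf$. By (A.2),
$$\hat E_1(g_2/h)-\hat E_2(g_1/h)=[\hat E_1,\hat E_2]f=P(x)+O(\lambda_d|x|^{p+1}),$$
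where $P(x)=\langle n_x(e_1,e_2),Bx\rangle$ is homogeneous of degree $p$.

The left side is a fixed first-order differential operator applied to $\Pi g$. Hence $\|j^pP\|\le C\|j^{p+1}(\Pi g)\|$.

On $\operatorname{span}(e_1,e_2,e_d)$, the polynomial $P$ equals $\lambda_dx_d\langle n_x(e_1,e_2),e_d\rangle$ plus a polynomial with coefficients $O(\lambda_2)$. Lemma A.4 gives $\|j^pP\|\ge c\lambda_d-C\lambda_2$. ∎

### A.4 Main proof of Theorem 3.1

Since $\kappa\ge r_0^{-2p}$, Lemma A.5 applies when $r_0$ is small. In normal coordinates define
$$u(x,z)=\Pi\big(g(z)-\mathcal T_z^{w^*}\mathcal T_x^z\operatorname{grad}f(x)\big).$$
Its derivatives of order $p+2$ are $O(\lambda_d)$, and $u(x,0)=-\Pi g(x)$.

Apply Lemma A.3 with $n=p+1$. Lemma A.5 gives $a_r\ge c\lambda_dr^{p+1}$, so the Taylor remainder is $O(ra_r)$. It follows that $|\Pi g(z)|\le Ca_r$, and that $|u(x,z)|\ge ca_r$ with probability at least $1-\varepsilon/3$.

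The factor $\beta$ need not be smooth at $x=z$, so we treat it separately:
$$\Pi\bar y=u(x,z)+(\beta^{-1}-1)\Pi g(z)=u(x,z)+O(ra_r).$$
Thus $|\Pi\bar y|\ge c\lambda_dr^{p+1}$, and
$$\langle\bar y,B^{-1}\bar y\rangle\ge|\Pi\bar y|^2/\lambda_2\ge c\,\lambda_dr^2\cdot\kappa r^{2p}.\tag{A.5}$$
Part (a) follows from (4) and Lemma A.2, applied with $\varepsilon/3$.

For (b), the case $r'=0$ shows that (A.5) holds with $g=g(x)$ in place of $\bar y$, outside a further event of probability $\varepsilon/3$. By isometry,
$$\lambda_{\min}(\alpha\mathcal H_{w^*}B)\le\frac{\alpha\langle g,\mathcal H_{w^*}g\rangle}{\langle g,B^{-1}g\rangle}=\frac{\langle\operatorname{grad}f(x),\alpha\tilde{\mathcal H}\operatorname{grad}f(x)\rangle}{\langle g,B^{-1}g\rangle}.\tag{A.6}$$
The Cauchy–Schwarz inequality and $\|\operatorname{grad}f(x)\|\le C\lambda_dr$ give the claim. ∎

### A.5 Main proof of Theorem 3.2

In the reduced chart, let $\Phi(x)$ be the point reached by following $\hat E_1$ for time $x_1$ from $(0,x_2,\dots,x_d)$. Since $\hat E_1=e_1+O(|x|^p)$, we have $\Phi(x)=x+O(|x|^{p+1})$. In the coordinates defined by $\Phi$ we still have $\hat E=I+O(|x|^p)$, and now $\hat Ee_1=e_1$ exactly. All derivative bounds are uniform in the eigenbasis, because $O(d)$ is compact.

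Set $f(x)=\frac12\langle x,Bx\rangle$ in these coordinates. It belongs to $\mathcal F_{p+3}(B,\varrho)$ for a $\varrho$ independent of $B$. From $g=h\hat E^\top Bx$ we obtain
$$g_1=h\lambda_1x_1,\qquad g_j=h\lambda_jx_j+O(\lambda_dr^{p+1})\quad(j\ge2).$$
Throughout the ball, therefore,
$$\langle g,B^{-1}g\rangle\le C\lambda_dr^2(1+\kappa r^{2p}).$$
Under either hypothesis of (a) we have $\bar y=\beta^{-1}g(z)-g(x)$. Part (a) now follows from (4) and Lemma A.2.

For (b), apply Lemmas A.1 and A.2 to the pair from $x$ to $w^*$. They give an operator $H$, with $c\le\mu\le C$ and $\sigma\le C(1+\kappa r^{2p})$. Choose
$$\tilde{\mathcal H}=(\mathcal T_x^{w^*})^{-1}H\,\mathcal T_x^{w^*},\qquad\alpha=\frac1{2\mu}.$$
The first step is $\alpha R_x^{-1}(w^*)$, which has length $O(r)$. The spectrum of $\alpha HB$ lies in $[1/(4\sigma),1]$. Using $\varepsilon/2$ in each application of Lemma A.2 gives the stated probability. ∎

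## B Proof of the dichotomy (Theorem 3.3)

**(ii) implies (iii) and (iv).** Take a centered chart with $G=h^{-2}I$, and put
$$R_x(\eta)=x+\eta,\qquad\mathcal T_x^z=\frac{h(z)}{h(x)}I.$$
This transport is isometric and satisfies (1), and $\beta=h(z)/h(x)$. For $f=\frac12\langle x,Bx\rangle$ we have $\operatorname{grad}f=h^2Bx$. Hence
$$s=\frac{h(z)}{h(x)}(z-x),\qquad y=h(x)h(z)B(z-x)=h(x)^2Bs.$$
The operator $h(x)^{-2}B^{-1}$ satisfies the secant equation, so $\chi_f(x,z)=1$.

**(iii) implies (ii).** By (1), the linear map $\mathcal T_\eta^{-1}{\rm D}R_{w^*}(\eta)$ preserves every line, so it is scalar. Thus $R_{w^*}$ is conformal near $0$.

**(iv) implies (i).** This is immediate.

**(i) implies (ii).** Choose $\kappa_i\to\infty$ with $\bar\chi(\kappa_i)/\kappa_i\to0$. For a unit vector $a$ put
$$B_i=aa^\top+\kappa_i^{-1}(I-aa^\top).$$
Choose $F_i\in\mathcal F_3(B_i,\varrho)$ with $F_i(w^*)=0$ and $\sup_x\chi_{F_i}(x,w^*)=o(\kappa_i)$. By the Arzelà–Ascoli theorem, a subsequence converges in $C^2$ near $w^*$. In normal coordinates its limit $F$ satisfies $\nabla F(x)=\langle a,x\rangle a+O(|x|^2)$.

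Consider the cone
$$\mathcal C_a=\{x:\ |x|<r_1,\ |\langle a,x\rangle|>|x|/2\},$$
where $r_1$ is small and independent of $a$. For the pair from $x\in\mathcal C_a$ to $w^*$ we have $\langle\bar s,B_i\bar s\rangle\ge c|x|^2$ and $0<\langle\bar s,\bar y\rangle\le C|x|^2$. For every unit vector $u\perp a$, inequality (4) gives
$$\kappa_i\,\big((Eu)F_i(x)\big)^2\le\langle\bar y,B_i^{-1}\bar y\rangle\le C|x|^2\chi_{F_i}(x,w^*)=o(\kappa_i).$$
Hence $(Eu)F=0$ on $\mathcal C_a$. On the other hand, $(Ea)F=\langle a,x\rangle+O(|x|^2)$ does not vanish there.

Let $\theta^a=\langle a,E^{-1}{\rm d}x\rangle$. We have shown that ${\rm d}F$ is a nonvanishing $C^1$ multiple of $\theta^a$ on $\mathcal C_a$. Thus $\theta^a\wedge{\rm d}\theta^a=0$ on this cone. For fixed $0<|x|<r_1$, this expression is quadratic in $a\in\mathbb R^d$ and vanishes on an open cone of vectors $a$. It therefore vanishes for all $a$, and by continuity also at $x=0$.

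Write $[Eu,Ev]=E\,\tau_x(u,v)$. For $a\perp u,v$ we get
$$\langle\tau_x(u,v),a\rangle=-{\rm d}\theta^a(Eu,Ev)=0,$$
so $\tau_x(u,v)\in\operatorname{span}(u,v)$. The map induced by $\tau_x(u,\cdot)$ on $\mathbb R^d/\mathbb Ru$ is then a scalar. This scalar is $\psi_x(u)=\operatorname{tr}\tau_x(u,\cdot)/(d-1)$, which is linear in $u$. Antisymmetry yields
$$\tau_x(u,v)=\psi_x(u)v-\psi_x(v)u.$$

Regard $\psi$ as the one-form with $\psi(Eu)=\psi_x(u)$. The last identity says ${\rm d}\theta^a=-\psi\wedge\theta^a$. Differentiating gives ${\rm d}\psi\wedge\theta^a=0$ for all $a$, and so ${\rm d}\psi=0$ because $d\ge3$.

Write $\psi={\rm d}\phi$ on the ball. The forms $e^\phi\theta^a$ are closed. For $a$ in an orthonormal basis they are the differentials of local coordinates $\tilde x_1,\dots,\tilde x_d$. By isometry, the metric is $e^{-2\phi}\sum_j{\rm d}\tilde x_j^2$. ∎

**Remark B.1.** The last implication also holds if $E$ is smooth only away from $w^*$ and satisfies $E=I+O(|x|)$. The proof then gives local conformal flatness of the punctured ball. The Weyl tensor, or the Cotton tensor if $d=3$, vanishes on the whole ball by continuity. The Weyl–Schouten theorem [17] gives (ii).

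## C Proof for sublevel sets (Theorem 3.4)

### C.1 Essential lemma

Here $p\le p^*=2$, and we work in the reduced chart.

**Lemma C.1.** *For almost every orthonormal basis, the polynomial $x\mapsto\langle n_x(e_1,e_2),e_d\rangle$ does not vanish identically on $\operatorname{span}(e_1,e_2)$.*

*Proof.* Otherwise, as in Lemma A.4, it vanishes there for every basis. Step 1 of that lemma uses only $x\in\operatorname{span}(u,v)$, so (A.4) holds.

If $p=1$, then $b$ is constant, and Step 3 gives a contradiction.

If $p=2$, write $b=(S+K)x$ with $S$ symmetric and $K$ skew-symmetric. The cubic map $\zeta=\frac12|x|^2Kx+\frac12\langle x,Sx\rangle x$ satisfies
$${\rm D}\zeta+{\rm D}\zeta^\top=xb^\top+bx^\top+\langle x,Sx\rangle I.$$
Moreover,
$$h^2G=(\hat E\hat E^\top)^{-1}=(1-2m)I-xb^\top-bx^\top+O(|x|^3).$$
After the substitution $x\mapsto x+\zeta(x)$, the metric is scalar up to $O(|x|^3)$. This contradicts $p^*=2$. ∎

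### C.2 Main proof of Theorem 3.4

Assume $f(w^*)=0$, and split $x=(x',x'')\in\mathbb R^2\times\mathbb R^{d-2}$. A curve is tangent to $\operatorname{span}(E_1,E_2)$ exactly when it satisfies an equation
$${\rm d}x''=\big((I-\Pi)A(x)+O(|x|^{p+1})\big)\,{\rm d}x'.$$
By Lemma C.1 and homogeneity, there is a triangle $\Delta\subset\mathbb R^2$ with a vertex at $0$ such that $\int_\Delta\langle n_x(e_1,e_2),e_d\rangle\ne0$.

For small $\ell$, lift the boundary of $\ell\Delta$ by this equation, starting at $0$. The lift has length at most $C_1\ell$, and $x''=O(\ell^{p+1})$ along it. Its endpoint $v$ has $v'=0$. Green's theorem gives
$$v_d=\pm\,\ell^{p+1}\int_\Delta\langle n_x(e_1,e_2),e_d\rangle+O(\ell^{p+2}).$$
Since $p\le2$,
$$f(v)\ge\tfrac12\lambda_dv_d^2-C\lambda_d|v|^3\ge c_1\lambda_d\ell^6 .$$

Fix $\delta\in(0,1]$ with $C_1(\delta/c_1)^{1/6}\le1$, and choose
$$\ell=r\Big(\frac{\delta}{c_1\kappa r^4}\Big)^{1/6}.$$
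The lift stays within distance $r$ of $w^*$, and $f(v)\ge\delta\lambda_2r^2$. It therefore has a subarc on which $f$ passes from $\frac12\delta\lambda_2r^2$ to $\delta\lambda_2r^2$ while remaining between these values.

The derivative of $f$ with respect to arc length is at most $|\Pi g|$. At some point $x$ of the subarc we thus have $|\Pi g(x)|\ge\delta\lambda_2r^2/(2C_1\ell)$. At this point
$$\langle g,B^{-1}g\rangle\ge\frac{|\Pi g|^2}{\lambda_2}\ge c\,\frac{r^2}{\ell^2}\,\lambda_2r^2\ge c\,(\kappa r^4)^{1/3}f(x).$$

Finally, the Armijo condition and $f\ge0$ give $c_A\langle\operatorname{grad}f(x),\alpha\tilde{\mathcal H}\operatorname{grad}f(x)\rangle\le f(x)$. The last assertion follows from (A.6). ∎

## D Proofs for adapted transports

### D.1 Proof of Theorem 3.5

In the ordered eigenbasis of $\tilde B$, the matrix $E(x)$ is upper triangular. It equals $I+O(r)$, uniformly over the eigenbasis. Let $\tilde\lambda_i$ be the eigenvalues of $\tilde B$. The nonzero entries of $\tilde B^{1/2}(E-I)\tilde B^{-1/2}$ are
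$$(\tilde\lambda_i/\tilde\lambda_j)^{1/2}(E-I)_{ij},\qquad i\le j.$$
Each factor $(\tilde\lambda_i/\tilde\lambda_j)^{1/2}$ is at most $1$. Hence $\tilde B^{1/2}E\tilde B^{-1/2}=I+O(r)$, uniformly in $\tilde B$.

The pair is
$$\bar s=E(x)^{-1}(z-x),\qquad\bar y=\beta^{-1}E(z)^\top\nabla f(z)-E(x)^\top\nabla f(x).$$
Put $v=\tilde B^{1/2}(z-x)$. Then $|\tilde B^{1/2}x|\le2|v|$ and $|\tilde B^{1/2}z|\le|v|$. Thus $|\tilde B^{-1/2}\nabla f|\le2\omega|v|$ at both points.

Let $J$ be the average of $\tilde B^{-1/2}\nabla^2f\,\tilde B^{-1/2}$ over the segment from $x$ to $z$. Its spectrum lies in $[\omega^{-1},\omega]$, and
$$\tilde B^{1/2}\bar s=v+O(r|v|),\qquad\tilde B^{-1/2}\bar y=Jv+O(\omega r|v|).$$
For $r\le c\omega^{-2}$, and since $\omega^{-1}\tilde B\preceq B\preceq\omega\tilde B$, we obtain
$$\langle\bar s,\bar y\rangle\ge\frac{|v|^2}{2\omega},\qquad\langle\bar s,B\bar s\rangle\le C\omega|v|^2,\qquad\langle\bar y,B^{-1}\bar y\rangle\le C\omega^3|v|^2 .$$
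The result follows from (4). ∎

### D.2 Proof of Theorem 3.6

The polynomial $\langle{\rm Rm}(e_1,e_2)e_d,e_1\rangle$ on $O(d)$ is not identically zero. Otherwise each operator ${\rm Rm}(\cdot,u)u$ would be scalar on $u^\perp$, and all sectional curvatures would agree. Its zero set is invariant under sign changes of the $e_j$, so it is nonzero for almost every basis. Fix such a basis, and normalize $\lambda_d=1$.

Put $\mathcal A=\operatorname{Hess}f$. Since $\lambda_2\le r_0^2$ and $\lambda_3\ge1/\varrho$, the two lowest eigenvalues of $\mathcal A$ are uniformly separated from the others on a fixed ball. Their spectral projection is uniformly bounded in $C^3$. Its range therefore has an orthonormal frame $X_1,X_2$, uniformly bounded in $C^3$, with $X_i(w^*)=e_i$.

Let $a_{ij}=\langle\mathcal AX_i,X_j\rangle$ for $i,j\le2$, so that $\mathcal AX_i=\sum_{j\le2}a_{ij}X_j$. For any vector field $Y$,
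$$\langle(\nabla_Y\mathcal A)X_i,X_j\rangle=Ya_{ij}-\langle\nabla_YX_i,\mathcal AX_j\rangle-\langle\mathcal AX_i,\nabla_YX_j\rangle.$$
It follows that the left side of the Ricci identity
$$\big\langle(\nabla_{X_1}\mathcal A)X_2-(\nabla_{X_2}\mathcal A)X_1,\,X_1\big\rangle=\big\langle{\rm Rm}(X_1,X_2)\operatorname{grad}f,\,X_1\big\rangle$$
is a first-order linear expression in $a=(a_{ij})$, with coefficients bounded in $C^1$. The derivative of the right side at $w^*$ along $e_d$ is $\langle{\rm Rm}(e_1,e_2)e_d,e_1\rangle\ne0$. Hence $\|j^2a\|\ge c$.

Lemma A.3 with $n=2$ now gives a point $w$ within distance $r$ of $w^*$ at which $\|a(w)\|\ge cr^2$. The eigenvalues of $a(w)$ are the two lowest eigenvalues of $\operatorname{Hess}f(w)$. By the hypothesis and the min–max principle, they lie in $(0,\omega^2\lambda_2]$. Therefore $\omega^2\lambda_2\ge cr^2$, which is the claim. ∎
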